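# Uniform-Distribution Learnability of Monotone Functions with Unknown Attribute Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study PAC learning of monotone Boolean functions under the uniform distribution when each attribute is flipped independently at its own unknown rate. We show that the noisy examples always determine a monotone target, although they need not determine a nonmonotone target even on constantly many variables. We then find the sample complexity of the class of all monotone functions up to a logarithmic factor in the exponent: $2^{O(n)}$ examples suffice for exact learning, and $2^{\Omega(n/\log n)}$ are needed even for error $0.49$ and arbitrarily small constant rates. With known rates, $2^{O(\sqrt n\log n)}$ examples suffice for any constant error. In contrast, monotone functions with few terms can be learned quickly without knowing the rates. We learn monotone DNF in quasipolynomial time, monotone decision trees from polynomially many examples, and monotone $O(\log n)$-juntas in polynomial time. These algorithms tolerate any unknown attribute and classification noise rates bounded away from $1/2$.

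## 1 Introduction

Shackelford and Volper [18] introduced random attribute noise into PAC learning, with a single known rate shared by all attributes. Goldman and Sloan [9] allowed each attribute its own rate. They proved that if these rates are unknown, then distribution-free learning to error $\epsilon$ is impossible once the rates may exceed $2\epsilon$. Decatur and Gennaro [6] showed that monomials and $k$-DNF become learnable when the rates are supplied.

Bshouty, Jackson, and Tamon [3] developed a general theory for the uniform distribution. They bounded sample complexity in terms of a noisy distance and adapted the algorithm of Linial, Mansour, and Nisan [15] to known noise. For unknown noise they made two observations. Monotone functions remain weakly learnable, by a theorem of Blum, Burch, and Langford [2]. Strong learning can fail for very simple classes, though their example uses a rate of 1. Later, Arpe and Reischuk [1] found the relevant variables of a monotone junta from noisy examples, but used the noise distribution to recover its truth table. Cheraghchi, Grigorescu, Juba, Wimmer, and Xie [5] handled unknown rates by allowing a list of hypotheses, with positive results for sparse conjunctions.

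In this paper we ask whether monotone functions are *strongly* learnable under the uniform distribution when the rates are unknown, and at what cost. We call such learning *blind*. For known rates the answer follows from the Fourier concentration theorem of Bshouty and Tamon [4]: estimate the coefficients of degree $O(\sqrt n)$ and divide each by its attenuation. This takes $2^{O(\sqrt n\log n)}$ examples for constant error.

First, we show that distinct monotone functions never produce the same noisy examples, whatever their respective rates. The statement fails for nonmonotone juntas of constant size, even with arbitrarily small rates.

Our main theorem says that blind learning of monotone functions nevertheless requires $2^{\Omega(n/\log n)}$ examples to gain any constant advantage over guessing. This holds even if the learner is given a constant-size list that contains the true target and noise distribution. We also give a $2^{O(n)}$-time algorithm. Withholding the rates therefore raises the exponent of the sample complexity from $\sqrt n$ to $n$, up to logarithmic factors. An exponential lower bound for monotone functions was known under heavy adversarial contamination [13]. In our setting the examples are independent and every label is correct.

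We then show that the difficulty largely disappears for monotone functions with few terms. A linear program over the noisy Fourier coefficients tests whether a term implies the target, without estimating any rate. This gives a blind algorithm for $s$-term monotone DNF that runs in time $n^{O(\log^2(s/\epsilon))}$, and better bounds for monotone decision trees and juntas. We know of no earlier blind algorithm for any of these three classes.

Several ingredients have precedents. The lower bound imitates on the cube the classical nonidentifiability of regression with Gaussian measurement error [17], and its rounding step builds on Talagrand's random DNF [20]. The implicant test is related to the independence test for conjunctions in [5], and to the use of instrumental variables for misclassified regressors (see, for example, [11]).

## 2 Definitions and Notation

Boolean functions map $\{0,1\}^n$ to $\{-1,+1\}$, with $+1$ meaning true. Probabilities over $x$ are uniform unless stated otherwise, and $|x|$ is the Hamming weight. A function on the cube is *monotone* if changing a 0 to a 1 never decreases it. We write $x_A=1$ if $x_i=1$ for all $i\in A$, and similarly $x_A=0$. A set $A$ is an *implicant* of $f$ if $x_A=1$ forces $f(x)=+1$.

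We use the characters $\chi_S(x)=\prod_{i\in S}(2x_i-1)$ and the coefficients $\hat f(S)=\mathbf E[f\chi_S]$. The logistic function is $\sigma(t)=1/(1+e^{-t})$, and $\operatorname{logit}$ is its inverse.

A *product noise* $D$ with rates $p_1,\dots,p_n$ is the distribution of a vector $a$ of independent bits with $\Pr[a_i=1]=p_i$. Its noise operator is $T_Df(x)=\mathbf E_{a\sim D}[f(x\oplus a)]$. We write $T_p$ when all rates equal $p$. The operator is self-adjoint, preserves means, and satisfies
$$T_D\chi_S=\alpha_S\chi_S,\qquad \alpha_S=\prod_{i\in S}(1-2p_i).$$

A *noisy example* of $f$ is a pair $(x\oplus a,y)$, where $x$ is uniform, $a\sim D$, and $y$ is $f(x)$ negated independently with probability $\eta$. The noise is *$\rho$-bounded* if $1-2\eta\ge\rho$ and $1-2p_i\ge\rho$ for all $i$. Throughout, $\rho\in(0,1)$ is a constant. All our negative results hold with $\eta=0$.

**Definition 1** *An algorithm* blindly learns *a class $C$ to error $\epsilon$ if, for every $f\in C$ and every $\rho$-bounded noise, it outputs with probability at least $1-\delta$ a hypothesis $h$ with $\Pr[h\ne f]<\epsilon$. The algorithm receives $\epsilon,\delta,\rho$ and noisy examples. It does not receive $D$ or $\eta$.*

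The noisy distance of [3] compares two functions under the same noise. We need to let the noise vary too.

**Definition 2** *The* noisy distance *between $(f,D)$ and $(g,D')$ is*
$$\Delta(f,D;g,D')=\tfrac12\,\mathbf E\,|T_Df-T_{D'}g|.$$

## 3 Identifiability

Before counting examples, we determine whether unlimited data would suffice. The next lemma is the model transformation of [3] in our notation.

**Lemma 1** *In a noisy example $(\tilde x,y)$, the point $\tilde x$ is uniform and $\mathbf E[y\mid\tilde x]=(1-2\eta)T_Df(\tilde x)$. In particular,*
$$\mathbf E[y\chi_S(\tilde x)]=(1-2\eta)\alpha_S\hat f(S).$$
*If $\eta=0$, then samples of size $t$ from $(f,D)$ and $(g,D')$ are at total variation distance at most $t\,\Delta(f,D;g,D')$.*

**Proof** The point $\tilde x=x\oplus a$ is uniform and independent of $a$, and $x=\tilde x\oplus a$. This gives both expectations. When $\eta=0$, the label is $+1$ with conditional probability $(1+T_Df(\tilde x))/2$, so the distance for one example is exactly $\Delta$. Total variation is subadditive over independent examples. □

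**Theorem 2** *Let $f\ne g$ be monotone Boolean functions, and let $D,D'$ be $\rho$-bounded product noises. Then*
$$\Delta(f,D;g,D')\ge(1+1/\rho)^{-n}.$$

**Proof** By symmetry, assume that $f(x^*)=+1$ and $g(x^*)=-1$ for some $x^*$. Let $A$ and $B$ be the positions of the ones and the zeros of $x^*$. By monotonicity, $x_A=1$ forces $f=+1$, and $x_B=0$ forces $g=-1$. Because these sets are disjoint, we can invert $D$ on $A$ and $D'$ on $B$ at the same time. Put
$$\psi=\prod_{i\in A}\Big(1+\frac{\chi_{\{i\}}}{1-2p_i}\Big)\prod_{i\in B}\Big(1-\frac{\chi_{\{i\}}}{1-2p'_i}\Big).$$
The function $T_D\psi$ has mean 1 and vanishes unless $x_A=1$. Hence $\mathbf E[\psi\,T_Df]=\mathbf E[f\,T_D\psi]=1$. Likewise $T_{D'}\psi$ has mean 1 and vanishes unless $x_B=0$, so $\mathbf E[\psi\,T_{D'}g]=-1$. Subtract, and use $|\psi|\le(1+1/\rho)^n$. □

Without monotonicity, no positive upper bound on the rates gives identifiability.

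**Theorem 3** *For every $p>0$ there are Boolean functions $f,g$ on $O(1/p)$ variables with $\Pr[f\ne g]=1/8$, and product noises $D,D'$ with rates at most $p$, such that $T_Df=T_{D'}g$.*

**Proof** Consider the six points $0,e_1,e_2,e_3,e_4,e_1+e_2+e_3+e_4$ of $\mathbb F_2^4$. They sum to zero. So for each $s\in\mathbb F_2^4$, the six signs $(-1)^{s\cdot v}$ have product 1, and their sum lies in $\{\pm2,\pm6\}$. Deleting one point preserves the sign of this sum.

Let $h,h'$ be the $\pm1$ indicators of two different five-point subsets. They have equal means and differ on $1/8$ of $\mathbb F_2^4$. Their Fourier coefficients over $\mathbb F_2^4$ satisfy $\hat h(s)/\hat h'(s)>0$ for all $s\neq0$. Choose reals $t_v$, for $v\ne0$, such that
$$\sum_{v:\,s\cdot v=1}t_v=\ln\frac{\hat h(s)}{\hat h'(s)}\qquad(s\ne0).$$
This square system is nonsingular. Indeed, a homogeneous solution makes $\sum_{v\ne0}t_v(-1)^{s\cdot v}$ constant in $s$, which forces $t=0$.

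Take attributes $x_{v,j}$ for $v\ne0$ and $j\in[k]$. Let $\ell(x)=\sum x_{v,j}v$, which is uniform on $\mathbb F_2^4$, and set $f=h\circ\ell$ and $g=h'\circ\ell$. Define the rates by
$$1-2p_{v,j}=e^{-\max(t_v,0)/k},\qquad 1-2p'_{v,j}=e^{-\max(-t_v,0)/k}.$$
The attenuations of the parity $(-1)^{s\cdot\ell(x)}$ under $D$ and $D'$ have ratio $\hat h'(s)/\hat h(s)$. Thus $T_Df=T_{D'}g$. All rates are $O(1/k)$. □

## 4 Sample Complexity Lower Bound

In this section we show that the exponentially small separation in Theorem 2 is close to the truth, even for targets that are nearly uncorrelated.

We begin with the idea. We construct an integer function $\phi$ on a small block of attributes with the following property: given a noisy copy of the block, $\phi$ is distributed almost as the observed Hamming weight plus an independent error of fixed law. We divide the blocks into groups. The $w$-th target thresholds a sum in which the blocks of group $w$ contribute $\phi$ and all others contribute their weight. Group $w$ also receives extra noise. Whatever $w$ is, the learner then sees approximately a threshold of the total weight plus an independent error.

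This approximation has only inverse-polynomial accuracy. We make it nearly exponentially accurate by adding signed corrections, which replace each threshold by a steep $(0,1)$-valued function. A rounding step then restores Boolean values.

**Theorem 4** *Fix $0<p_0<p_1<1/2$ and $0<\gamma<1/2$. There are constants $W$ and $c>0$ such that, for all large $n$, there exist monotone Boolean functions $f_1,\dots,f_W$ and product noises $D_1,\dots,D_W$, with all rates in $\{p_0,p_1\}$, having the following property. If $w\in[W]$ is uniform, then any algorithm given at most $2^{cn/\log n}$ examples from $(f_w,D_w)$ outputs an $h$ with $\Pr[h\ne f_w]\le\frac12-\gamma$ with probability at most $1/5$.*

### 4.1 Monotone Rounding

Independent random rounding of a $(0,1)$-valued function is nearly invisible after noise, but it destroys monotonicity. The following lemma preserves monotonicity provided the function is steep. It is proved in Appendix A.

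**Lemma 5** *Fix $0<p<1/2$. There are $C,c>0$ such that the following holds for all large $m$ and all $\theta\in[C(\ln m)/m,\,1]$. Let $D$ be a product noise on $m$ bits with rates in $[p,1/2]$, and let $\mathcal H$ be a family of at most $2^m$ real functions on $\{0,1\}^m$. Then there is a function $Z:\{0,1\}^m\to[-\infty,\infty]$ such that $Z(x)+\theta|x|$ is monotone and*
$$\big\|T_D\big(\mathbf 1[h+Z\ge0]-\sigma(h)\big)\big\|_\infty\le e^{-c\theta m}\qquad\text{for all }h\in\mathcal H.$$

Call $h$ *$\theta$-steep* if changing any 0 to a 1 increases it by at least $\theta$. For such an $h$, the rounded function $\mathbf 1[h+Z\ge0]$ is monotone.

### 4.2 The Block Function

We write a finite signed measure on $\mathbb Z$ as a series $\omega=\sum_t\omega[t]z^t$, so that multiplication is convolution. Its *mass* is $\sum_t\omega[t]$. The norms
$$\|\omega\|_L=\sum_t|\omega[t]|\,e^{|t|/L}$$
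are submultiplicative. Noise operators act coefficientwise on series-valued functions.

Fix $0<p<1/2$ and put $q=p/(1-p)$. Let $G,G'$ be independent, with $\Pr[G=j]=\Pr[G'=j]=(1-q)q^j$ for $j\ge0$. Let $\mu_0$, $\mu_1$, and $\nu$ be the laws of $-G$, $1+G$, and $G-G'$. Then $\nu[t]=(1-2p)q^{|t|}$, and comparing coefficients gives
$$(1-p)\mu_0+p\mu_1=\nu,\qquad p\mu_0+(1-p)\mu_1=z\nu.$$
This is the relation between randomized response and geometric noise that is familiar in differential privacy [8]. For $x\in\{0,1\}^m$, put $\mu(x)=\prod_i\mu_{x_i}$. Then
$$T_p\mu(x)=z^{|x|}\nu^m.\tag{1}$$
So a random integer with law $\mu(x)$ has exactly the property we want. We now make it deterministic, while leaving room for extra error.

**Lemma 6** *Fix $p$ and an integer $r\ge2$. There are $C,c>0$ such that, for all large $m$, some $\phi:\{0,1\}^m\to\mathbb Z$ has the following properties.*

1. *$|\phi|\le Cm$, and $\phi(x)-|x|$ is monotone.*
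2. *For every $x$,*
$$T_p[z^\phi](x)=z^{|x|}\nu^{rm}+\mathcal E(x),\tag{2}$$
*where $\mathcal E(x)$ has mass zero and $\|\mathcal E(x)\|_L\le e^{Cm/L-c\sqrt m}$ for all $L\ge C$.*
3. *$\operatorname{Var}\phi\ge rm\operatorname{Var}\nu$.*

**Proof** The measure $\nu^{(r-1)m}\mu(x)$ is the law of $|x|+S_x$, where $S_x$ is a sum of $(2r-1)m$ independent variables, each distributed as $G$ or $-G$. Bit $i$ contributes $G$ if $x_i=1$ and $-G$ otherwise. Since $r\ge2$, the support of $S_x$ is all of $\mathbb Z$. Define
$$h_t(x)=\operatorname{logit}\Pr[S_x\ge t].$$

We first show that every $h_t$ is $\theta$-steep for some $\theta=\Theta(m^{-1/2})$. The sequence $\lambda(j)=\Pr[S_x=j]$ is a convolution of log-concave sequences, so it is log-concave [12]. By Chebyshev's inequality, a mode $j_0$ has $\lambda(j_0)=\Omega(m^{-1/2})$. By log-concavity, $\Pr[S_x\ge j]/\lambda(j)$ is nonincreasing in $j$ and $\Pr[S_x\le j]/\lambda(j)$ is nondecreasing. Both ratios are at most $1/\lambda(j_0)$ at $j_0$. Writing $P=\Pr[S_x\ge t]$, we obtain
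$$\lambda(t-1)\ge\lambda(j_0)\min(P,1-P).$$

Suppose $x'$ is obtained from $x$ by changing a 0 to a 1. This replaces a summand $-G'$ by a fresh $G$, so we can couple the sums to have $S_{x'}\ge S_x+\mathbf 1[G\ge1]$. Hence
$$\Pr[S_{x'}\ge t]\ge P+q\lambda(t-1)\ge P+\kappa\min(P,1-P),$$
where $\kappa=\Theta(m^{-1/2})$ does not depend on $x$ or $t$. The odds therefore grow by a factor of at least $1+\kappa$, and we may take $\theta=\ln(1+\kappa)$.

For $L_0=2/\ln(1/q)$ we have $\|z^{|x|}\nu^{rm}\|_{L_0}\le e^{O(m)}$. So there is an integer $K=O(m)$, with $K>m$, such that the part of $z^{|x|}\nu^{rm}$ outside $[-K,K)$ has norm at most $e^{-m}$ for every $L\ge2L_0$. Apply Lemma 5, with all rates equal to $p$, to the functions $x\mapsto h_{t-|x|}(x)$ for integers $|t|\le K$. With the resulting $Z$, set
$$\phi(x)=|x|-2K+\#\{t\in\mathbb Z:\ -2K<t\le2K,\ h_t(x)+Z(x)\ge0\}.$$
Each indicator in the count is monotone, which proves part 1.

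Since $h_t(x)$ decreases with $t$, for $|t|\le K$ we have $\phi(x)\ge t$ exactly when $h_{t-|x|}(x)+Z(x)\ge0$. Also $\sigma(h_{t-|x|}(x))=\Pr[|x|+S_x\ge t]$. By Lemma 5 and (1), the probability measures $T_p[z^\phi](x)$ and $z^{|x|}\nu^{rm}$ therefore agree on each such $[t,\infty)$ to within $\zeta=e^{-\Omega(\sqrt m)}$.

It follows that their coefficients in $[-K,K)$ agree to within $2\zeta$, as do their masses outside that interval. The first measure is supported in $[-3K,3K]$. Their difference has mass zero and satisfies
$$\|\mathcal E(x)\|_L\le(4K\zeta+2\zeta+e^{-m})e^{3K/L}+e^{-m},$$
which proves part 2.

Averaging (2) over $x$ shows that the law of $\phi$ is $((1+z)/2)^m\nu^{rm}+\mathbf E_x[\mathcal E(x)]$. By part 2 with $L=m$, the last term changes the first two moments by $O(m^2e^{-c\sqrt m})$. Thus $\operatorname{Var}\phi=m/4+rm\operatorname{Var}\nu+o(1)$, which proves part 3. □

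### 4.3 Cancelling the Errors

Fix $p$, $r\ge2$, and $W$. For a constant $C_0\ge1$ to be chosen, put
$$m=\lceil C_0\ln^2n\rceil,\qquad L=\frac m{\ln n},\qquad N=\Big\lfloor\frac n{Wm}\Big\rfloor.$$
Form $WN$ disjoint blocks of $m$ attributes, indexed by $b\in[W]\times[N]$, and write $x_b$ for the content of block $b$. The few leftover attributes will be irrelevant to all our functions, and we disregard them. Group $w$ is $B_w=\{w\}\times[N]$. Let $T^{(w)}$ apply noise of rate $p$ to this group only. Define
$$\tau_w(x)=\sum_{b\in B_w}\phi(x_b)+\sum_{b\notin B_w}|x_b|.$$
Each $\tau_w$ is 1-steep, and they all have the same mean $\bar\tau$.

**Lemma 7** *If $C_0$ is large enough, then for all large $n$ there are $(0,1)$-valued functions $F_1,\dots,F_W$ such that, for all $w,w'$,*
$$\Big\|\operatorname{logit}F_w-\frac{\tau_w-\bar\tau}L\Big\|_\infty\le\frac3n,\qquad \big\|T^{(w)}F_w-T^{(w')}F_{w'}\big\|_\infty\le e^{-\Omega(n/\log n)}.$$

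The operator $T^{(w)}$ produces error terms $\mathcal E$ in group $w$. We will insert the error terms of the other groups explicitly. Each insertion requires dividing by $\nu^{rm}$, and we take this factor from a few blocks of group $w$. An expander ensures that many insertions can do so at once.

**Proof** There are constants $d$ and $\beta\in(0,1)$ such that, for all large $N$, some graph on $[N]$ has maximum degree at most $d$ and gives every set $I$ with $|I|\le\beta N$ at least $2W|I|$ neighbors. A fixed power of a bounded-degree vertex expander has this property [10].

Say that blocks $(w,j)$ and $(w',j')$ *conflict* if $w\ne w'$ and $j,j'$ are adjacent. A set of blocks is *free* if it contains no conflicting pair. Let $\mathcal J_w$ consist of the free sets of size at most $\beta N$ that avoid $B_w$. For $J\in\mathcal J_w$, let $\Gamma=\Gamma_w(J)$ be the set of blocks in $B_w$ that conflict with some block of $J$. The blocks of $J$ have at least $|J|/W$ distinct second coordinates, so
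$$2|J|\le|\Gamma|\le d|J|.\tag{3}$$

Define $M_w=\sum_{J\in\mathcal J_w}M_{w,J}$, where
$$M_{w,J}(x)=\nu^{(r-1)m|\Gamma|-rm|J|}\prod_{b\in\Gamma}\mu(x_b)\prod_{b\in B_w\setminus\Gamma}z^{\phi(x_b)}\prod_{b\in J}\mathcal E(x_b)\prod_{b\notin B_w\cup J}z^{|x_b|}.$$
The exponent of $\nu$ is nonnegative by (3) and $r\ge2$.

We first compare $M_w$ with $M_{w,\emptyset}=z^{\tau_w}$. For $J\ne\emptyset$, the series
$$z^{-\tau_w(x)}M_{w,J}(x)=\nu^{(r-1)m|\Gamma|-rm|J|}\prod_{b\in\Gamma}\big(z^{-\phi(x_b)}\mu(x_b)\big)\prod_{b\in J}\big(z^{-|x_b|}\mathcal E(x_b)\big)$$
has mass zero. The measures $\mu_0,\mu_1,\nu$ have $\|\cdot\|_L$-norm $e^{O(1/L)}$, and $e^{m/L}=n$. By (3) and Lemma 6, the displayed series has norm at most $n^{(C'-c\sqrt{C_0})|J|}$, where $C'$ and $c>0$ do not depend on $C_0$. Choose $C_0$ so that this is at most $n^{-3|J|}$ and so that $\|\mathcal E(x_b)\|_L\le n^{-3}$. There are at most $n^\ell$ sets of $\ell$ blocks. Consequently
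$$M_w(x)=z^{\tau_w(x)}\big(1+\omega_w(x)\big),\qquad\|\omega_w(x)\|_L\le\sum_{\ell\ge1}n^{-2\ell}\le\frac1n,\tag{4}$$
where $\omega_w(x)$ has mass zero.

Next we apply the noise. For a set $I$ of at most $N$ blocks, put
$$P_I(x)=\nu^{rm(N-|I|)}\prod_{b\in I}\mathcal E(x_b)\prod_{b\notin I}z^{|x_b|}.$$
The operator $T^{(w)}$ acts independently on the blocks of $B_w$. Use (1) on $\Gamma$ and (2) on $B_w\setminus\Gamma$, and expand the product according to the set $J'$ of blocks that contribute $\mathcal E$. The total exponent of $\nu$ is
$$(r-1)m|\Gamma|-rm|J|+m|\Gamma|+rm(N-|\Gamma|-|J'|)=rm(N-|J|-|J'|).$$
Therefore
$$T^{(w)}M_w=\sum_{J\in\mathcal J_w}\ \sum_{J'\subseteq B_w\setminus\Gamma_w(J)}P_{J\cup J'}.$$
The sets $J\cup J'$ in this sum are distinct and free, and they include every free set of size at most $\beta N$. Let $\Pi$ be the sum of $P_I$ over all free sets of size at most $\beta N$. It does not depend on $w$. The coefficients of $P_I(x)$ have absolute sum at most $n^{-3|I|}$, so for every $x$,
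$$\sum_t\big|(T^{(w)}M_w-\Pi)(x)[t]\big|\le\sum_{\ell>\beta N}n^{-2\ell}=e^{-\Omega(n/\log n)}.\tag{5}$$

Finally, define
$$F_w(x)=\sum_tM_w(x)[t]\;\sigma\Big(\frac{t-\bar\tau}L\Big).$$
The second claim follows from (5), since $0<\sigma<1$. For the first, put $u=(\tau_w(x)-\bar\tau)/L$. From (4) and the inequality $\sigma(u+v)\le e^{|v|}\sigma(u)$ we get
$$F_w(x)=\sigma(u)(1+\delta_1),\qquad1-F_w(x)=\sigma(-u)(1+\delta_2),$$
with $|\delta_1|,|\delta_2|\le1/n$. The second equality uses that $M_w(x)$ has mass 1. Thus $0<F_w(x)<1$ and $|\operatorname{logit}F_w(x)-u|\le3/n$. □

### 4.4 Completing the Lower Bound

**Proof of Theorem 4** Define $p$ by $1-2p_1=(1-2p_0)(1-2p)$, and put $W=\lceil20/\gamma^2\rceil$. Let $r$ be a large constant, depending only on $p$ and $\gamma$, to be fixed below. Take $F_1,\dots,F_W$ from Lemma 7. Let $D_w$ have rate $p_1$ on group $w$ and rate $p_0$ elsewhere, so that $T_{D_w}=T_{p_0}T^{(w)}$.

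Since $\tau_w$ is 1-steep, $\operatorname{logit}F_w$ is $\theta$-steep for $\theta=1/(2L)\le1/L-6/n$. Apply Lemma 5 with this $\theta$, the noise $D_w$, and the three functions $\operatorname{logit}F_w$, $\ln n$, and $-\ln n$. Call the result $Z_w$, and let $f_w=+1$ exactly where $\operatorname{logit}F_w+Z_w\ge0$. Then $f_w$ is monotone, and
$$\|T_{D_w}(f_w-(2F_w-1))\|_\infty\le e^{-\Omega(n/\log n)}.$$
Together with Lemma 7, this gives
$$\Delta(f_w,D_w;f_1,D_1)\le e^{-\Omega(n/\log n)}.\tag{6}$$
Averaging the conclusion of Lemma 5 for the two constant functions also gives $\Pr[|Z_w|>\ln n]=o(1)$.

It remains to show that no hypothesis is good for many targets. Write $\tau_w-\bar\tau=\Phi_w+\Psi_w$, where $\Phi_w$ is the centered contribution of group $w$. Then $\Psi_w$ has mean zero, and
$$\operatorname{Var}\Psi_w\le\frac n4,\qquad\operatorname{Var}\Phi_w\ge\frac{rn\operatorname{Var}\nu}{2W}.$$
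The independent summands of $\Phi_w$ have magnitude $O(m)=o(\sqrt n)$, so the central limit theorem applies to $\Phi_w$. In particular, the independent functions $g_w=\operatorname{sign}(\Phi_w)$, with $\operatorname{sign}(0)=+1$, have mean $o(1)$.

By Chebyshev's inequality, $|\Psi_w|\le\sqrt{2n/\gamma}$ except with probability $\gamma/8$. If this bound holds and $|Z_w|\le\ln n$, then $f_w\ne g_w$ requires $|\Phi_w|\le2\sqrt{2n/\gamma}$. The last event has probability
$$O\Big(\sqrt{W/(\gamma r\operatorname{Var}\nu)}\Big)+o(1).$$
Choose $r$ to make the first term at most $\gamma/8$. For large $n$ we then have $\Pr[f_w\ne g_w]\le\gamma/2$.

Suppose $h$ has error at most $\frac12-\gamma$ on $k$ of the targets. Then $\mathbf E[hg_w]\ge\gamma$ for those $k$ indices. Summing and applying Cauchy–Schwarz gives $k\gamma\le\sqrt{k+o(1)}$, so $k\le2/\gamma^2\le W/10$.

If the algorithm always received examples from $(f_1,D_1)$, its output would be independent of $w$, and it would succeed with probability at most $1/10$. By (6) and Lemma 1, giving it the correct examples changes this probability by at most $1/10$, provided $c$ is small enough. □

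The theorem also separates known from unknown rates at the polynomial scale. Consider the monotone functions of the first $(\log n/\log\log n)^2$ attributes. With known rates they are learnable to any constant error in polynomial time. Blindly, they require superpolynomially many examples.

## 5 Upper Bounds

We now turn the argument of Theorem 2 into an algorithm. If $A$ is an implicant of $f$, then inverting the noise on $A$ simulates the restriction $x_A=1$. Under this restriction the expected label is a positive constant, whatever the other attributes are.

The learner does not know the inverse, so it searches over all signed reweightings of the attributes in $A$ that have mean 1. Monotonicity makes this search sound. Whenever a setting of the other attributes makes $f$ false at $x_A=1$, it makes $f$ false on the entire subcube, and every such reweighting returns $-1$.

Given $s\ge1$ and $\epsilon\in(0,1)$, put
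$$k=\min\{n,\lceil\log_2(4s/\epsilon)\rceil\},\qquad K=(2/\rho)^k,\qquad\beta=\frac{\epsilon^2}{32s}.$$

**Theorem 8** *Let $C$ be a class of monotone DNFs with at most $s$ terms. Suppose that $d$ and $\Lambda\ge1$ are given and that every $f\in C$ satisfies*
$$\sum_{|S|>d}\hat f(S)^2\le\frac\beta{8K^2},\qquad\sum_{|S|\le d+k}|\hat f(S)|\le\Lambda.$$
*Let $Q$ be the number of subsets of $[n]$ of size at most $d+k$. Then $C$ is blindly learnable to error $\epsilon$ from $\operatorname{poly}(s/\epsilon,2^d,\Lambda)\log(Q/\delta)$ examples, in time polynomial in this bound, $n$, and $Q$. The hypothesis is a monotone DNF with at most $8s/\epsilon$ terms.*

**Proof** Put $\lambda=1-2\eta$ and $u(S)=\lambda\alpha_S\hat f(S)$, and let
$$\kappa=\frac{\beta\rho^{d+1}}{16K\Lambda}.$$
By Lemma 1 and Hoeffding's inequality, $O((K/\kappa)^2\log(Q/\delta))$ examples give, with probability $1-\delta/2$, estimates with $|\tilde u(S)-u(S)|\le\kappa/K$ for all $|S|\le d+k$. Assume that this happens.

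*Accept* a set $A$ of size at most $k$ if there are reals $(\xi_R)_{R\subseteq A}$ such that
$$\xi_\emptyset=1,\qquad\sum_R|\xi_R|\le K,\qquad\sum_R\xi_R\tilde u(R)\ge0,$$
$$\Big|\sum_R\xi_R\tilde u(R\cup S)\Big|\le\kappa\qquad\text{for all }S\subseteq[n]\setminus A\text{ with }1\le|S|\le d.$$
This is a linear program of size polynomial in $Q$. Replacing $\tilde u$ by $u$ changes each sum involving it by at most $\kappa$.

First we show that every implicant $A$ of size at most $k$ is accepted. Take $\xi_R=1/\alpha_R$, so that $\sum|\xi_R|\le(1+1/\rho)^k\le K$. For $S$ disjoint from $A$,
$$\sum_R\xi_Ru(R\cup S)=\lambda\alpha_S\sum_R\hat f(R\cup S).$$
The last sum is the coefficient at $S$ of $f$ restricted to $x_A=1$, and this restriction is the constant 1. So the expression equals $\lambda\ge\kappa$ for $S=\emptyset$ and zero otherwise. All the constraints hold.

Next we show that every accepted $A$ satisfies
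$$\Pr[f(x)=-1\mid x_A=1]\le\beta.\tag{7}$$
Fix a feasible $\xi$. Split the input as $(v,x')$, where $v$ is the part in $A$, and define
$$h(x')=\sum_R\xi_R\alpha_R\,\mathbf E_v[f(v,x')\chi_R(v)].$$
If $f(1,x')=-1$, then $f(v,x')=-1$ for every $v$, and hence $h(x')=-1$. The coefficients of $h$ satisfy
$$\hat h(S)=\sum_R\xi_R\alpha_R\hat f(R\cup S),\qquad\lambda\alpha_S\hat h(S)=\sum_R\xi_Ru(R\cup S).$$
The first identity and the triangle inequality give
$$\sum_{|S|\le d}|\hat h(S)|\le K\Lambda,\qquad\sum_{|S|>d}\hat h(S)^2\le\frac\beta8.$$
The second identity and the constraints give $\mathbf E[h]\ge-\kappa/\rho\ge-1/2$, and $|\hat h(S)|\le2\kappa\rho^{-d-1}$ for $1\le|S|\le d$. Therefore
$$\operatorname{Var}h\le2\kappa\rho^{-d-1}K\Lambda+\frac\beta8=\frac\beta4.$$
Chebyshev's inequality yields $\Pr[h=-1]\le\beta$, which proves (7).

To form the hypothesis, start with the empty disjunction $H$ and scan the accepted sets once. For each $A$, estimate $\Pr[x_A=1,\ H(x)=-1]$ to within $\epsilon/(8s)$. This needs only random points generated by the learner, and all the estimates can be made accurate with probability $1-\delta/2$. Add the term $A$ to $H$ if its estimate is at least $\epsilon/(4s)$.

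Each added term covers new mass at least $\epsilon/(8s)$, so there are at most $8s/\epsilon$ terms. By (7), false positives have probability at most $8s\beta/\epsilon=\epsilon/4$. Each term of $f$ of size at most $k$ is accepted, and ends with uncovered mass at most $3\epsilon/(8s)$. Longer terms, if there are any, have total mass at most $\epsilon/4$. The error of $H$ is thus at most $7\epsilon/8$. □

Standard bounds on Fourier spectra now give the following.

**Theorem 9** *Under any unknown $\rho$-bounded noise, and up to factors polynomial in $\log(1/\delta)$:*

1. *All monotone functions are exactly learnable in time $2^{O(n)}$.*
2. *Monotone functions of $j$ unknown variables are exactly learnable in time $\operatorname{poly}(n,2^j)$.*
3. *Monotone functions computed by decision trees with $s$ leaves are learnable to error $\epsilon$ from $\operatorname{poly}(s/\epsilon)\log n$ examples, in time $n^{O(\log(s/\epsilon))}$.*
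4. *Monotone DNFs with $s$ terms are learnable to error $\epsilon$ in time $n^{O(\log^2(s/\epsilon))}$.*

**Proof** For part 1, take $s=2^n$, $\epsilon=2^{-n}$, $d=n$, and $\Lambda=2^{n/2}$. Here $Q=2^n$, and error below $2^{-n}$ means exact identification.

For part 2, a relevant variable has $\hat f(\{i\})\ge2^{1-j}$ by monotonicity, and hence $u(\{i\})\ge\rho^22^{1-j}$. An irrelevant variable has $u(\{i\})=0$. Find the relevant variables by sampling, as in [1], and apply part 1 to them.

For part 3, the positive literals on each accepting path form an implicant, so $f$ is a monotone DNF with at most $s$ terms. A tree with $s$ leaves has $\sum_S|\hat f(S)|\le s$, and truncating it at depth $d$ shows that $\sum_{|S|>d}\hat f(S)^2\le4s2^{-d}$ [16, Section 3.2]. We may therefore take $\Lambda=s$ and $d=O(\log(s/\epsilon))$.

For part 4, an $s$-term DNF has Fourier weight at most $\epsilon'$ above degree $O(\log(s/\epsilon')\log(1/\epsilon'))$ [16, Section 4.4]. With $\epsilon'=\beta/(8K^2)$ this gives $d=O(\log^2(s/\epsilon))$. By Cauchy–Schwarz we may take $\Lambda=\sqrt Q$. □

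Some gaps remain. The exponents in Theorem 4 and part 1 differ by a factor of $\log n$. The exponent in part 4 has one more logarithmic factor than that of Feldman's noise-free algorithm [7], and we do not know whether polynomially many examples suffice for blind learning of monotone DNF. The implicant test needs short terms, so monotone circuits of depth three and higher are also left open.

## Appendix A

We prove Lemma 5, using the following form of Talagrand's convex distance inequality ([19]; see [14, Section 4.2]).

**Lemma 10** *Let $Q$ be a bounded measurable function of independent variables $X=(X_i)$. Suppose that for every $X$ there are weights $a_i\ge0$ with $\sum a_i^2\le v$ such that*
$$Q(X)\le Q(X')+\sum_{i:\,X_i\ne X'_i}a_i\qquad\text{for all }X'.$$
*Then $Q$ differs from its median by $t$ or more with probability at most $4e^{-t^2/(4v)}$.*

Integrating this tail bound shows that the mean is within $8\sqrt v$ of the median.

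**Proof of Lemma 5** Put $k=\lfloor p\theta m/8\rfloor$ and
$$\mathcal B=\{x:\ pm/2\le|x|\le m-pm/2\}.$$
For every $k$-element set $S\subseteq[m]$, draw independent exponential variables $X_S,Y_S$ of mean 1. For $x\in\mathcal B$, define
$$X(x)=\min_{S:\,x_S=1}X_S,\qquad Y(x)=\min_{S:\,x_S=0}Y_S,\qquad Z(x)=\ln\frac{\binom{m-|x|}kY(x)}{\binom{|x|}kX(x)}.$$
Set $Z=-\infty$ below $\mathcal B$ and $Z=+\infty$ above it. The numerator and denominator are independent exponentials of mean 1. Hence, for $x\in\mathcal B$,
$$\Pr[h(x)+Z(x)\ge0]=\sigma(h(x)).\tag{8}$$

Consider an edge of the cube inside $\mathcal B$, going from weight $j$ to weight $j+1$. Along it $X(x)$ cannot increase and $Y(x)$ cannot decrease. The binomial coefficients lower $Z$ by
$$-\ln\Big(1-\frac k{j+1}\Big)-\ln\Big(1-\frac k{m-j}\Big)\le-2\ln(1-\theta/4)\le\theta.$$
So $Z(x)+\theta|x|$ is monotone for every outcome of the draws.

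Now fix $h\in\mathcal H$ and a point $y$ of the cube. Let $\pi$ be the law of $y\oplus a$ for $a\sim D$. Under $\pi$ the bits are independent, and each equals 1 with probability in $[p,1-p]$. By the Chernoff bound, $\pi(\mathcal B^c)\le2e^{-pm/8}$. For each $k$-element set $S$, both $\pi(x_S=1)$ and $\pi(x_S=0)$ are at most $v=(1-p)^k$. Put
$$Q(X,Y)=\pi\{x\in\mathcal B:\ h(x)+Z(x)\ge0\}.$$

Fix $Y$. Given $X$, let $a_S$ be the $\pi$-mass of those $x\in\mathcal B$ whose minimum $X(x)$ is attained at $S$, breaking ties in a fixed order. Then $a_S\le v$ and $\sum a_S\le1$, so $\sum a_S^2\le v$. If $X'$ agrees with $X$ at the set attaining $X(x)$, then $X'(x)\le X(x)$, and replacing $X$ by $X'$ cannot lower $Z(x)$. Thus $Q(\cdot,Y)$ satisfies the hypothesis of Lemma 10.

In the same way, if $Y'$ agrees with $Y$ at the set attaining $Y(x)$, then replacing $Y$ by $Y'$ cannot raise $Z(x)$, whatever $X$ is. So $Y\mapsto-\mathbf E_X[Q(X,Y)]$ also satisfies the hypothesis. Two applications of Lemma 10 with $t=v^{1/4}$ give
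$$\Pr\big[\,|Q-\mathbf E Q|>2v^{1/4}+16\sqrt v\,\big]\le8\exp(-v^{-1/2}/4).$$

For a large enough $C$, the assumption $\theta m\ge C\ln m$ gives $v\le m^{-4}$. The failure probability is then below $4^{-m}$ for large $m$. There are at most $4^m$ pairs $(h,y)$, so some outcome of the draws works for all of them. For this outcome, (8) gives
$$\big|T_D\big(\mathbf 1[h+Z\ge0]-\sigma(h)\big)(y)\big|\le2v^{1/4}+16\sqrt v+2e^{-pm/8}\le e^{-c\theta m}$$
for every $h\in\mathcal H$ and every $y$. □
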